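# Optimal Rates of Density Stabilization for Nonholonomic Agents That Stop and Restart

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we determine how quickly a swarm of nonholonomic agents can be brought to a bounded target density when the only controls are the rates at which the agents stop and resume a hypoelliptic diffusion on a compact manifold. Elamvazhuthi and Berman stabilized the mean-field model of such a swarm with a family of local feedback laws, but gave no rate of convergence. Let $Q$ be the largest homogeneous dimension of the agents' vector fields. We assume that $Q\ge3$ and that the target is bounded away from zero near a point where $Q$ is attained. Among all control laws, centralized or not, with a fixed bound on the $L^1$ overshoot and with stopping rate at most $\beta\ge1$, the least worst-case $L^1$ error at time $t\ge1$ is of order $(\beta t)^{-1}+t^{-Q/(Q-2)}$. A member of the Elamvazhuthi–Berman family attains this order. We then remove the overshoot bound. With bounded rates, a Lyapunov stable law can guarantee an error $O(\rho(t))$, where $\rho$ decreases to zero and $\rho'/\rho\to0$, if and only if $\rho$ is not integrable. With unbounded rates, exponential stabilization in $L^p$, $p<\infty$, is possible if and only if $p>Q/2$. For continuous targets on $SO(3)$, three invariant control vector fields therefore allow exponential stabilization in $L^2$, and two do not.

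## I. Introduction

Mean-field models describe a large robotic swarm by its density, so that a coverage task becomes a stabilization problem for a partial differential equation (PDE) [1]. Once a stabilizing law is known, a designer needs to know how long it takes, and whether a higher gain or a central supervisor would shorten that time.

When the input is the velocity of holonomic agents, density feedback gives exponential convergence to positive targets [2]. Emerick, Chhatoi and Bamieh [3] show that, for the continuity equation, exponential stability in $L^p$ is lost if the velocity may depend only on the pointwise density. Relaxation rates of a swarm on a finite graph are computed in [4] in a small-fluctuation approximation.

Elamvazhuthi and Berman [5] use a different mechanism, which accommodates nonholonomic agents and targets with disconnected supports. Each agent either diffuses along its control vector fields or stands still. It stops where too few agents are standing, and restarts where too many are. They prove that the $L^1$ error tends to zero and never exceeds twice its initial value. They also observe that the linearized closed loop is not exponentially stable. To our knowledge, neither a convergence rate for their laws nor a lower bound for other laws has been published.

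The **main contributions** of this article are as follows. The first and third assume that the homogeneous dimension $Q$ is at least $3$, and that the target is bounded away from zero near a point where $Q$ is attained.

1. Among all laws with a fixed overshoot bound and stopping rate at most $\beta$, the optimal worst-case error is of order
$$\frac1{\beta t}+t^{-Q/(Q-2)},$$
uniformly in $\beta,t\ge1$ (Theorems III.7 and III.8). A law from [5] attains it. We also construct one initial state from which every law of [5] with Lipschitz constant $\beta$ is at least this slow at all times (Theorem III.9).
2. If the rates are bounded and only Lyapunov stability is required, a regular subexponential error bound can be guaranteed exactly when it is not integrable (Theorem IV.4). Thus $1/(t\log t)$ is achievable and $1/(t\log^2t)$ is not.
3. If the rates may be unbounded, exponential stabilization in $L^p$, $p<\infty$, is possible exactly when $p>Q/2$ (Theorem V.2).

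Contribution 1 shows that no law with the stability property proved in [5] improves on the best law of [5] by more than a constant factor. It also shows that the bracket structure of the vector fields imposes a limit that no gain removes. Contributions 2 and 3 measure what is gained by giving up that stability property. The feedback laws constructed for them use local densities and one broadcast scalar.

Several of our tools are classical. The identity for the occupation density, and its use to bound the duration of a stopping rule by a potential, come from Baxter and Chacon [6] and Lovász and Winkler [7]. The same integration in time is standard for the Stefan problem, which is the fast reaction limit of systems with one immobile reactant [8]. The extinction rates in [9] concern ice that disappears in finite time, whereas here the supply of moving agents vanishes together with the deficit. Our finely scattered deficit is suggested by the crushed ice problem of Rauch and Taylor [10].

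Section II sets up the model. Sections III, IV and V prove the three contributions in order, and Section VI applies them to two systems from [5].

## II. Notation

We work throughout in one of the two settings of [5, Section IV].

**Assumption II.1.** One of the following holds.

1. $\Omega$ is a compact connected $N$-dimensional manifold without boundary, $X_1,\dots,X_n$ are smooth bracket generating vector fields, and $A=\sum_iX_i^*X_i$.
2. $\Omega\subset\mathbb R^N$ is a bounded connected $C^{1,1}$ domain, $X_i=\partial_{x_i}$, and $-A$ is the Neumann Laplacian.

The volume is normalized so that $|\Omega|=1$. We write $\bar f=\int_\Omega f$ and $f_\pm=\max(\pm f,0)$. Inequalities between functions hold almost everywhere, and the norm of a pair of functions is the sum of their norms.

Let $n_j(x)$ be the dimension of the span at $x$ of the brackets of length at most $j$, with $n_0=0$. The *homogeneous dimension* is
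$$Q(x)=\sum_{j\ge1}j\,\big(n_j(x)-n_{j-1}(x)\big),\qquad Q=\max_xQ(x).$$
Thus $Q=N$ if the $X_i$ span every tangent space, and $Q>N$ otherwise. Let $d$ be the control distance of the $X_i$ in case 1 and the Euclidean distance in case 2, with open balls $B(x,r)$.

The semigroup $\mathcal T(t)=e^{-tA}$ is self-adjoint, positive, and compact for $t>0$. It preserves constants and mass, and $0$ is a simple eigenvalue of $A$ [5]. We use two further known facts, for $0<r,t\le1$.

- $|B(x,r)|\ge cr^Q$ uniformly in $x$, and $|B(x,r)|\asymp r^{Q(x)}$ for each fixed $x$ [11].
- The heat kernel satisfies $p_t(x,x)\le C/|B(x,\sqrt t)|$; see [12] for case 1 and [13] for case 2.

By interpolation and the spectral gap, there is $\mu>0$ such that
$$\|\mathcal T(t)f-\bar f\|_\infty\le Ce^{-\mu t}\,t^{-Q/(2p)}\|f\|_p,\qquad t>0,\ 1\le p\le\infty.\tag{1}$$
In particular, there is $t_*$ such that $\mathcal T(t)f\ge\bar f/2$ for all $f\ge0$ and $t\ge t_*$. The operator $Gf=\int_0^\infty(\mathcal T(s)f-\bar f)\,ds$ satisfies $AGf=f-\bar f$, and $GAf=f-\bar f$ for $f\in\mathcal D(A)$.

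The densities $y_1$ of moving agents and $y_2$ of motionless agents obey
$$\partial_ty_1=-Ay_1-q_1y_1+q_2y_2,\qquad \partial_ty_2=q_1y_1-q_2y_2.\tag{2}$$
A *state* is a pair $\mathbf y=(y_1,y_2)$ of bounded non-negative functions of total mass $1$. The target is $\mathbf y^d=(0,y^d)$, where $y^d$ is a bounded probability density. We set $D=\|y^d\|_\infty\ge1$. The rates $q_i(x,t)$ are measurable, non-negative, and bounded on bounded time intervals. For such rates, the mild solution of (2) remains a state and satisfies the comparison bound [5]
$$y_1(t)\ge e^{-\beta(t-s)}\mathcal T(t-s)y_1(s)\quad\text{if }q_1\le\beta\text{ and }t\ge s.\tag{3}$$

We call $h=(y^d-y_2)_+\le D$ the *deficit* and $z=(y_2-y^d)_+$ the *surplus*, and we set $m=\bar h\le1$. Conservation of mass gives
$$\bar y_1+\bar z=m,\qquad\|\mathbf y-\mathbf y^d\|_1=2m.$$
The *occupation density* $W(t)=\int_0^ty_1(s)\,ds\ge0$ belongs to $\mathcal D(A)$. The integrated form of (2) gives
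$$AW(t)=y_1^0+y_2^0-y_1(t)-y_2(t),\qquad \overline{W(t)}\le\int_0^tm(s)\,ds.\tag{4}$$

**Definition II.2.** A **control law** is any assignment of rates $q_1,q_2$ to initial states. Let $\mathcal Y$ be the set of states with $y_1,y_2\le2D$. The **worst-case error** of a law is
$$\mathcal E(t)=\sup_{\mathbf y^0\in\mathcal Y}\|\mathbf y(t)-\mathbf y^d\|_1.$$
The law has **stopping rate at most $\beta$** if always $q_1\le\beta$. It has **overshoot at most $\kappa$** if $m(t)\le\kappa\,m(0)$ for all $t$ and all $\mathbf y^0\in\mathcal Y$. It is **Lyapunov stable** if $\sup_tm(t)\to0$ as $m(0)\to0$ with $\mathbf y^0\in\mathcal Y$.

This definition includes centralized, time-varying, dynamic and open-loop control. Unless stated otherwise, constants $c,C>0$ depend only on $\Omega$, the vector fields, the target, and the data of Assumption III.2 below.

## III. Stabilization with Bounded Overshoot

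The feedback laws of [5] have the form
$$q_1=r_1(y_2-y^d),\qquad q_2=r_2(y_2-y^d),\tag{5}$$
where the $r_i\ge0$ are bounded and Lipschitz, with supports $(-\infty,0]$ and $[0,\infty)$, respectively. The closed loop is well posed and has overshoot at most $2$ [5]. This suggests the following problem.

**Problem III.1.** Find the least possible order of $\mathcal E(t)$ among control laws with bounded overshoot and stopping rate at most $\beta$.

In this section and in Section V, we make the following assumption.

**Assumption III.2.** We have $Q\ge3$. There are $\eta>0$, a point $x_0\in\Omega$ with $Q(x_0)=Q$, and a measurable neighborhood $U$ of $x_0$ such that $y^d\ge\eta$ on $U$.

If $Q(x)$ is constant, the condition on $y^d$ holds for every continuous target, and for the uniform density on any set with an interior point.

### A. Lower Bounds

We begin with a one-sided potential estimate.

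**Lemma III.3.** There is $C_1$ with the following property. If $0\le a\le1$ and the bounded functions $f(s)$ satisfy $f(s)\le2D$ and $\|f(s)\|_1\le2a$, then for every $T$,
$$\int_0^T\big(\mathcal T(s)f(s)-\overline{f(s)}\big)\,ds\le C_1a^{2/Q}.$$
In particular, $Gf\le C_1a^{2/Q}$ for any single such function $f$.

*Proof.* The integrand is at most $2D+2a\le4D$ by positivity, and at most $Cas^{-Q/2}$ by (1). Use the first bound for $s\le a^{2/Q}$ and the second afterward, noting that $Q>2$. ∎

Next we need scaled cutoff functions. Such functions are known [14]; we include a short construction at the single point $x_0$.

**Lemma III.4.** There are $r_0,c_0>0$ and $\Lambda>1$ such that $B(x_0,r_0)\subset U$, $|B(x_0,r_0)|\le1/2$, and the following holds. For each $0<r\le r_0$, there is a smooth $\chi_r:\Omega\to[0,1]$ that is compactly supported in $B(x_0,r)$, equals $1$ on $B(x_0,r/\Lambda)$, and satisfies $c_0r^2|A\chi_r|\le\eta$.

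*Proof.* Write $d=d(x_0,\cdot)$. We use two facts from [15, Chapter 2]. First, there are smooth coordinates $\xi_j$ near $x_0$ and positive integers $\omega_j$ such that $d\asymp\sum_j|\xi_j|^{1/\omega_j}$. Second, a smooth function is $O(d^k)$ if and only if all its derivatives along the $X_i$ of order less than $k$ vanish at $x_0$.

Let $k$ be twice a common multiple of the $\omega_j$. Then $P=\sum_j\xi_j^{k/\omega_j}$ is smooth, and $ad^k\le P\le a'd^k$ near $x_0$ for some $a,a'>0$. Hence $X_iP=O(d^{k-1})$ and $X_i^2P=O(d^{k-2})$.

Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,a/4]$ and to $0$ on $[a/2,\infty)$. For small $r$, set $\chi_r=\chi(P/r^k)$ near $x_0$ and extend it by zero. The chain rule gives $X_i\chi_r=O(r^{-1})$ and $X_i^2\chi_r=O(r^{-2})$. Since $X_i^*=-X_i-\operatorname{div}X_i$, the result follows. ∎

Set $R_j=r_0\Lambda^{-j}$. The functions $A\chi_{R_j}$ vanish outside the pairwise disjoint sets $B(x_0,R_j)\setminus B(x_0,R_{j+1})$.

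The first obstruction to fast convergence does not depend on the size of the rates.

**Proposition III.5. (Concentrated Deficit)** Let $\phi\ge0$ be smooth and compactly supported in $B(x_0,r_0)$, with $|A\phi|\le\eta$. Then
$$y_1^0=(A\phi)_-,\qquad y_2^0=y^d-(A\phi)_+$$
defines a state in $\mathcal Y$. From this state, for any rates and any $t$,
$$\tfrac12\max\phi\le\int_0^tm(s)\,ds+C_1m(t)^{2/Q}.\tag{6}$$

*Proof.* The pair is a state in $\mathcal Y$ because $A\phi$ has mean zero and $|A\phi|\le\eta\mathbf 1_U\le y^d$. By (4), $A(W+\phi)=f$, where $f=y^d-y_1-y_2$. We have $f\le D$ and $\|f\|_1\le2m(t)$, so Lemma III.3 gives
$$W+\phi-\overline W-\bar\phi=Gf\le C_1m(t)^{2/Q}.$$
Now use $W\ge0$, the bound on $\overline W$ in (4), and $\bar\phi\le\frac12\max\phi$. ∎

The second obstruction comes from a deep deficit spread over a small, finely scattered set. Moving agents cannot be concentrated on such a set while the error stays small. This statement uses only that $|U|>0$ and $y^d\ge\eta$ on $U$, and it holds for every $Q$.

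**Proposition III.6. (Scattered Deficit)** There is $C_0$ such that, for each $0<\delta\le|U|$, some state in $\mathcal Y$ with $m(0)=\eta\delta$ has the following property. For any rates with $q_1\le\beta<\infty$ and any $t$,
$$m(t)\ge\delta\Big(\eta-\beta\int_0^tm(s)\,ds-2\beta C_0\big(m(0)+m(t)\big)\Big).\tag{7}$$

*Proof.* Partition $U$ into finitely many measurable pieces of diameter less than $1/k$. From each piece choose a subset of relative measure $\delta/|U|$, and let $S_k$ be their union. Then $|S_k|=\delta$, and $\mathbf 1_{S_k}\to(\delta/|U|)\mathbf 1_U$ weakly in $L^2$.

For $s>0$, the operator $\mathcal T(s)=\mathcal T(s/2)^2$ is compact from $L^2$ to $L^\infty$. Dominated convergence, using (1) with $p=\infty$, shows that $G\mathbf 1_{S_k}\to(\delta/|U|)G\mathbf 1_U$ in $L^\infty$. Hence some $S=S_k$ satisfies $\|G\mathbf 1_S\|_\infty\le C_0\delta$, where $C_0=1+\|G\mathbf 1_U\|_\infty/|U|$.

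Take $y_1^0\equiv\eta\delta$ and $y_2^0=y^d-\eta\mathbf 1_S$. Since $\mathbf 1_S=\delta+AG\mathbf 1_S$, (4) yields
$$\int_SW=\delta\,\overline W+\int_\Omega(AW)\,G\mathbf 1_S\le\delta\int_0^tm+2C_0\delta\big(m(0)+m(t)\big).$$
Finally, $y_2(t)\le y_2^0+\beta W(t)$, so $m(t)\ge\int_S(y^d-y_2(t))\ge\eta\delta-\beta\int_SW$. ∎

**Theorem III.7. (Lower Bound for All Laws)** Under Assumption III.2, every control law with overshoot at most $\kappa\ge1$ and stopping rate at most $\beta\in[1,\infty]$ satisfies
$$\mathcal E(t)\ge c\Big(\frac1{\kappa\beta t}+(\kappa t)^{-Q/(Q-2)}\Big),\qquad t\ge1.$$

*Proof.* Fix $t\ge1$, and apply Proposition III.5 with $\phi=c_0r^2\chi_r$. Then $m(0)\le\eta|B(x_0,r)|\le Cr^Q$, so (6) gives
$$C_1m(t)^{2/Q}\ge\tfrac12c_0r^2-C\kappa tr^Q.$$
For $r=c(\kappa t)^{-1/(Q-2)}$ with $c$ small, we have $r\le r_0$ and the right side is at least $c_0r^2/4$. Thus $\mathcal E(t)\ge c(\kappa t)^{-Q/(Q-2)}$.

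If $\beta<\infty$, apply Proposition III.6 with $\delta=|U|/\big(2\kappa\beta(t+4C_0)\big)$. Since $m(s)\le\kappa\eta\delta$ for all $s$, (7) gives $m(t)\ge\eta\delta/2\ge c/(\kappa\beta t)$. Averaging the two bounds proves the result. ∎

### B. Optimality of Local Feedback

We now show that the lower bound is attained by
$$q_1=\beta\min(h,1),\qquad q_2=\beta\min(z,1).\tag{8}$$
This law has the form (5). It is a saturated version of the proportional law used in the simulations of [5].

**Theorem III.8. (Matching Upper Bound)** Let $Q\ge3$ and $1\le\beta<\infty$. The law (8) has overshoot $1$, and from every initial state,
$$\|\mathbf y(t)-\mathbf y^d\|_1\le C\Big(\frac1{\beta t}+t^{-Q/(Q-2)}\Big),\qquad t\ge1,$$
where $C$ does not depend on $\beta$ or on the initial state.

*Proof.* We have $\partial_th=-\beta\min(h,1)y_1$ and $\partial_tz=-\beta\min(z,1)y_2$. So $h$, $z$ and $m$ are non-increasing. Since $\min(h,1)\ge h/D$,
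$$h(t)\le h(0)\,e^{-\beta W(t)/D}.\tag{9}$$
Since $y_2\ge z$, we also have $\partial_tz\le-\beta z^2/(1+z)$. Jensen's inequality and $\bar z\le1$ give $\bar z'\le-\beta\bar z^2/2$, and hence $\bar z(t)\le2/(\beta t)$.

We claim that if $m(0)\le a\le1$ and $\bar z(0)\le a/4$, then $m(T)\le a/2$ for
$$T=\frac{4D}{\beta a}+4C_1a^{2/Q-1}.$$
Suppose not. Then $\bar y_1=m-\bar z\ge a/4$ on $[0,T]$. By (4), $\partial_tW+AW=f$, where
$$f(t)=y_1^0+\big(z(0)-z(t)\big)-\big(h(0)-h(t)\big).$$
This function satisfies $-f\le D$, $\|f\|_1\le2a$ and $\bar f=\bar y_1$. Duhamel's formula and Lemma III.3, applied to $-f(T-s)$, give
$$W(T)=\int_0^T\mathcal T(s)f(T-s)\,ds\ge\frac{aT}4-C_1a^{2/Q}=\frac D\beta.$$
By (9), $m(T)\le a/e$, a contradiction.

Now let $\varepsilon=2^{-k}$. From time $8/(\beta\varepsilon)$ onward, $\bar z\le\varepsilon/4$. Starting at that time, apply the claim successively with $a=1,\frac12,\dots,2\varepsilon$. Summing the two geometric series shows that $m(t)\le\varepsilon$ whenever
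$$t\ge C\big((\beta\varepsilon)^{-1}+\varepsilon^{-(Q-2)/Q}\big).$$
Solving for $\varepsilon$ gives the result. ∎

The initial states in Theorem III.7 depend on $t$ and lie close to the target. For the laws (5), one initial state suffices for all times and all gains.

**Theorem III.9. (A Single Slow Initial State)** Under Assumption III.2, there is $\mathbf y^0\in\mathcal Y$ such that every law (5) in which $r_1$ has Lipschitz constant at most $k$, with $k\ge1$, satisfies
$$\|\mathbf y(t)-\mathbf y^d\|_1\ge c\Big(\frac1{kt}+t^{-Q/(Q-2)}\Big),\qquad t\ge1.$$
The constant $c$ does not depend on the law. If $y^d=\eta\mathbf 1_U$, then all agents are initially moving.

*Proof.* Define
$$\theta=c_0\sum_{j\ge0}R_j^2\,(1-\chi_{R_j}).$$
Then $\theta\asymp d(x_0,\cdot)^2$, and $\theta$ equals a constant $\theta_*>0$ outside $B(x_0,r_0)$. Since $A$ is closed and the $A\chi_{R_j}$ live on disjoint sets, $\theta\in\mathcal D(A)$ and $|A\theta|\le\eta\mathbf 1_U$. Take
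$$y_1^0=\eta\mathbf 1_U+A\theta,\qquad y_2^0=y^d-\eta\mathbf 1_U.$$

*Step 1: the form of the solution.* No surplus is ever created, so $q_2=0$ and $0\le y_1\le2\eta$. Let $H$ solve $H'=-r_1(-H)$ on $[0,\infty)$, with $H=\eta$ on $(-\infty,0]$. This function is continuous, positive and non-increasing, and
$$H(w-\varepsilon)\le e^{k\varepsilon}H(w)\qquad(w\in\mathbb R,\ \varepsilon\ge0).\tag{10}$$
Uniqueness for the scalar equation $\partial_th=-r_1(-h)y_1$ gives $h=\mathbf 1_UH(W)$.

Fix $t\ge1$, and put $\ell=m(t)^{2/Q}>0$. By (4), $A(W-\theta)=h-y_1$. Applying Lemma III.3 to $\pm(h-y_1)$, we find a number $b$ such that
$$|W(t)-\theta-b|\le C_1\ell.\tag{11}$$
Since $W\ge0$ and $\operatorname{ess\,inf}\theta=0$, we have $b\ge-C_1\ell$. Therefore $W(t)\ge\theta-2C_1\ell$.

*Step 2: lowering $W(t)$ by $\ell$ increases the deficit by a bounded factor.* Let $\nu(s)=|\{x\in U:\theta(x)<s\}|$. Then $\nu(s)\asymp\min(s_+,1)^{Q/2}$, so
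$$\nu(s+s')\le C\big(\nu(s)+(s')^{Q/2}\big)\qquad(s\in(-\infty,\infty],\ s'\ge0).$$
For $0<\zeta<\eta$, write $\{H>\zeta\}=(-\infty,w_\zeta)$, where $w_\zeta\le\infty$. The layer-cake formula and (11), each used twice, give
$$\begin{aligned}\int_UH(W(t)-\ell)&\le\int_0^\eta\nu\big(w_\zeta-b+(C_1+1)\ell\big)\,d\zeta\\&\le C\int_0^\eta\nu(w_\zeta-b-C_1\ell)\,d\zeta+C\ell^{Q/2}\\&\le C\int_UH(W(t))+C\ell^{Q/2}\le Cm(t).\end{aligned}\tag{12}$$

*Step 3: an estimate backward in time.* For $\varepsilon>0$, let $\Phi(w)=\int_0^w(1-u/\varepsilon)_+\,du$. Set $V(s)=W(t)-W(s)\ge0$ for $s\le t$. By (4),
$$y_1(s)\le AV(s)+h(s)+y_1(t).$$
Since $\Phi$ is concave, Jensen's inequality gives $\int\Phi(\mathcal T(\tau)V)\ge\int\Phi(V)$. Differentiating at $\tau=0$ yields $\int\Phi'(V)AV\le0$. Moreover, wherever $\Phi'(V(s))>0$, we have $h(s)\le\mathbf 1_UH(W(t)-\varepsilon)$. Since $0\le\Phi'(V)\le1$, it follows that
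$$\int_\Omega\Phi(W(t))=\int_0^t\!\!\int_\Omega\Phi'(V(s))\,y_1(s)\,dx\,ds\le t\Big(m(t)+\int_UH(W(t)-\varepsilon)\Big).\tag{13}$$

*Step 4: conclusion.* If $(2C_1+1)\ell\ge\theta_*/2$, then $m(t)\ge c$ and we are done. Otherwise, $W(t)\ge\theta_*/2\ge\ell$ outside $B(x_0,r_0)$, on a set of measure at least $1/2$. The left side of (13) is then at least $\varepsilon/4$ for every $\varepsilon\le\theta_*/2$.

Taking $\varepsilon=\ell$ and using (12) gives $m(t)^{2/Q}\le Ct\,m(t)$. Taking $\varepsilon=\min(1,\theta_*/2)/k$ and using (10) gives $1/k\le Ct\,m(t)$. These are the two required bounds. ∎

## IV. Stabilization with Bounded Rates

A supervisor might fill a scattered deficit faster by first releasing many more agents than are missing. The overshoot bound excludes this, but Lyapunov stability does not. In this section, $Q$ and the bounded target $y^d$ are arbitrary.

**Problem IV.1.** Find the functions $\rho$ for which some Lyapunov stable law with bounded stopping rate has $\mathcal E(t)=O(\rho(t))$.

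**Proposition IV.2.** Every Lyapunov stable control law with stopping rate at most $\beta<\infty$ satisfies $\int_0^\infty\mathcal E(t)\,dt=\infty$.

*Proof.* The function $\mathcal E$ is lower semicontinuous, hence measurable. Choose $\eta>0$ so that $U=\{y^d\ge\eta\}$ has positive measure. Suppose that the integral is finite, and choose $T$ with $\beta\int_T^\infty\mathcal E\le\eta/4$.

By stability, for $\delta$ small enough, the solution from the state in Proposition III.6 satisfies $\beta(T+4C_0)\sup_tm(t)\le\eta/4$. Then (7) gives $m(t)\ge\eta\delta/2$ for all $t$. This contradicts the integrability of $\mathcal E$. ∎

For the converse, we keep a fraction $\sigma$ of the swarm moving by lowering the target. Let $\lambda>0$ be a constant, and let $\sigma\in[0,1]$ and $\Gamma>0$ be scalar functions of $y_2$. Set
$$w=(1-\sigma)y^d-y_2,\qquad q_1=\min\Big(\Gamma,\frac{\lambda w_+}{y_1}\Big),\qquad q_2=\frac{\lambda w_-}{y_2},\tag{14}$$
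with $q_i=0$ where $y_i=0$. Then $q_2\le\lambda$, and $\partial_ty_2=g:=\min(\Gamma y_1,\lambda w)$.

Suppose that $\sigma$ and $\Gamma$ are locally Lipschitz for the $L^\infty$ norm. Then so is $g$, evaluated at the positive parts of $y_1$ and $y_2$. Picard iteration in the supremum norm gives a unique local solution. It solves (2) with bounded non-negative rates, so it is non-negative. Since $-\lambda y_2\le g\le\lambda D$, its supremum norm cannot blow up in finite time.

We record two properties of (14). Wherever $h>0$,
$$\partial_th=-\min\big(\Gamma y_1,\ \lambda(h-\sigma y^d)\big).\tag{15}$$
Also, $\bar y_1'=-\bar g\ge-\lambda\bar w=\lambda(\sigma-\bar y_1)$, so that
$$\bar y_1(t)\ge\lambda\int_0^te^{-\lambda(t-s)}\sigma(s)\,ds.\tag{16}$$

It remains to choose $\sigma$. Fix the constants
$$L=t_*+2,\qquad c_1=\frac{e^{-L}}{32D},\qquad\gamma=\frac{c_1}{2L}.$$
Let $\rho$ be a $C^1$ function that decreases strictly to zero, with
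$$\rho(0)=D,\qquad|\rho'|\le\gamma\rho,\qquad\int_0^\infty\rho=\infty.\tag{17}$$
For $s\ge\tau\ge0$, put $\psi_\tau(s)=\rho(\tau)+\gamma\int_\tau^s\rho$. Let $\mathcal H_\tau$ be the set of functions $0\le h\le D$ such that
$$|\{h>\psi_\tau(s)\}|\le\rho(s)\quad\text{for all }s\ge\tau.$$
Every function $0\le h\le D$ lies in $\mathcal H_0$, so we may define
$$J(h)=\inf\{\rho(\tau):h\in\mathcal H_\tau\}\in[0,D].$$

**Lemma IV.3.** The function $J$ is monotone in $h$ and has the following properties.

1. $h\in\mathcal H_\tau$ if and only if $J(h)\le\rho(\tau)$, and $J$ is $1$-Lipschitz for the $L^\infty$ norm.
2. $J(\max(h,a))\le\max(J(h),a)$ for every constant $a\in[0,D]$.
3. $\bar h\le(1+D)J(h)$, and $J(h)\to0$ as $\bar h\to0$.

*Proof.* Monotonicity is clear. For $\tau\le\tau'$ and $s\ge\tau$,
$$\psi_\tau(s)\ge\psi_{\tau'}(\max(s,\tau'))+\rho(\tau)-\rho(\tau').$$
Hence, if $h\in\mathcal H_{\tau'}$, then $\mathcal H_\tau$ contains every $0\le\tilde h\le D$ with $\tilde h\le h+\rho(\tau)-\rho(\tau')$. This shows that the sets $\mathcal H_\tau$ decrease with $\tau$ and that $J$ is $1$-Lipschitz. If $h\in\mathcal H_{\tau_j}$ and $\tau_j\uparrow\tau<\infty$, then $h\in\mathcal H_\tau$ by monotone convergence. This proves 1.

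If $a\le\rho(\tau)$, replacing $h$ by $\max(h,a)$ does not change the sets $\{h>\psi_\tau(s)\}$. This proves 2.

Taking $s=\tau$ in the definition gives the inequality in 3. Finally, since $\int\rho=\infty$, for each $\tau$ there is $s_\tau$ with $\psi_\tau(s_\tau)\ge D$. By Markov's inequality, $\bar h\le\rho(\tau)\rho(s_\tau)$ implies $h\in\mathcal H_\tau$. ∎

**Theorem IV.4. (Integral Test)** Let $1\le\beta<\infty$. Let $\rho$ be a $C^1$ function on $[0,\infty)$ that decreases strictly to zero, with $\rho'/\rho\to0$. A Lyapunov stable control law with stopping rate at most $\beta$ and $\mathcal E(t)=O(\rho(t))$ exists if and only if
$$\int_0^\infty\rho(t)\,dt=\infty.$$
In that case, it can be chosen to be a time-invariant feedback law with $q_1,q_2\le1$.

*Proof.* Necessity is Proposition IV.2. For sufficiency, replace $\rho$ by a constant multiple of $\rho(\cdot+t_0)$, with $t_0$ large, so that (17) holds. Use (14) with
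$$\lambda=\Gamma=1,\qquad\sigma=\frac{J(h)}{4D}.$$
By Lemma IV.3, the solution is global and $J(t):=J(h(t))$ is continuous.

By (15), $h$ is non-increasing in time wherever $h>J/4$. Let $J^*$ be the maximum of $J$ on an interval $[t_1,t_2]$. On that interval $h(t)\le\max(h(t_1),J^*/4)$, so Lemma IV.3 gives $J^*\le\max(J(t_1),J^*/4)$. Hence $J(t)$ is non-increasing. Part 3 of the lemma now gives Lyapunov stability.

We claim that $J(0)=\rho(\tau)$ implies $J(L)\le\rho(\tau+L)$. Write $a=\rho(\tau)$, and note that $\rho(\tau+L)\ge e^{-\gamma L}a\ge a/2$. We may therefore assume $J(1)>a/2$. Then $\sigma\ge a/(8D)$ on $[0,1]$, and (16) gives $\bar y_1(1)\ge a/(16D)$. By (3) and the definition of $t_*$,
$$y_1(t)\ge c_1a\quad\text{for }t\in[L-1,L].$$

Consider a point at which $h(L)>a/2$. There $h$ is non-increasing on $[0,L]$, and $h-\sigma y^d\ge a/4\ge c_1a$ throughout. By (15), $h(L)\le h(0)-c_1a$ at this point. On the other hand, for $s\ge\tau+L$ we have $\psi_{\tau+L}(s)\ge a/2$ and
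$$\psi_\tau(s)-\psi_{\tau+L}(s)\le2\gamma La=c_1a.$$
Thus $\{h(L)>\psi_{\tau+L}(s)\}\subset\{h(0)>\psi_\tau(s)\}$. So $h(L)\in\mathcal H_{\tau+L}$, which proves the claim.

Since $J(0)\le\rho(0)$, iteration gives $J(jL)\le\rho(jL)$ for every integer $j\ge0$. Therefore $J(t)\le2\rho(t)$, and $\|\mathbf y(t)-\mathbf y^d\|_1\le4(1+D)\rho(t)$ from every initial state. ∎

## V. Stabilization with Unbounded Rates

We return to Assumption III.2, and ask whether a different law can overcome the lack of exponential stability noted in [5]. Constants may now also depend on $p$.

**Problem V.1.** Given $1\le p<\infty$, find a control law and constants $K,\alpha>0$ such that, from every initial state,
$$\|\mathbf y(t)-\mathbf y^d\|_p\le Ke^{-\alpha t}\|\mathbf y^0-\mathbf y^d\|_p,\qquad t\ge0.\tag{18}$$

**Theorem V.2. (Threshold for Exponential Stability)** Under Assumption III.2, Problem V.1 has a solution if and only if $p>Q/2$. In that case, it is solved by a time-invariant feedback law. No solution has a bounded stopping rate.

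*Proof.* On $\mathcal Y$, (18) implies $m(t)\le CKe^{-\alpha t}m(0)^{1/p}$. The law is then Lyapunov stable and $\mathcal E$ is integrable. So the last assertion follows from Proposition IV.2.

*Necessity.* Let $p\le Q/2$. Apply Proposition III.5 with
$$\phi=c_0R_k^2\sum_{j=1}^k\chi_{R_j}.$$
On $B(x_0,R_j)\setminus B(x_0,R_{j+1})$, $1\le j\le k$, we have $|A\phi|\le\eta(R_k/R_j)^2$, and $A\phi$ vanishes elsewhere. Hence
$$\|\mathbf y^0-\mathbf y^d\|_p\le2\|A\phi\|_{Q/2}\le Ck^{2/Q}R_k^2,\qquad\max\phi=c_0kR_k^2.$$
If (18) holds, letting $t\to\infty$ in (6) gives $k\le C(K/\alpha)k^{2/Q}$. This is false for large $k$.

*Sufficiency.* Let $p>Q/2$. Use (14) with a small constant $\lambda\le\min(1,\mu/2)$ and
$$\sigma=\frac{\|h\|_p}{2\|y^d\|_p}\le\frac12,\qquad\Gamma=\frac{4\lambda D}{\sigma}.$$
The only state with $\sigma=0$ is the target, where we set both rates to zero. From any other state, (15) gives $-\lambda h\le\partial_th\le\lambda\sigma y^d$, and hence $|\sigma'|\le\lambda\sigma$. So $\sigma$ stays bounded away from zero on bounded time intervals, and the solution is global. By (16),
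$$\bar y_1(t)\ge\tfrac12(1-e^{-2\lambda t})\,\sigma(t)\ge\sigma(t)/3\qquad(t\ge1/\lambda).$$

To make this bound pointwise, we use Duhamel's formula:
$$y_1(t)-\bar y_1(t)=\mathcal T(t)y_1^0-\bar y_1^0-\int_0^t\big(\mathcal T(t-s)g(s)-\bar g(s)\big)\,ds.\tag{19}$$
We have $g_+\le\lambda h$, $g_-\le\lambda(z+\sigma y^d)$, and $\bar y_1+\bar z=m\le2D\sigma$. Consequently,
$$\|g_+(s)\|_p+\|g_-(s)\|_1\le C\lambda e^{\lambda(t-s)}\sigma(t),\qquad\bar y_1^0\le Ce^{\lambda t}\sigma(t).$$
We estimate the term $y_1^0$ in (19) by (1) with exponent $1$. We estimate the contribution of $g_+$ by (1) with exponent $p$; its singularity is integrable because $p>Q/2$. For $g_-$, positivity for $\tau\le1$ and (1) for $\tau\ge1$ give
$$\mathcal T(\tau)g_--\overline{g_-}\ge-Ce^{-\mu\tau}\|g_-\|_1.$$
Altogether, with $C$ independent of $\lambda$,
$$y_1(t)\ge\sigma(t)\Big(\frac13-Ce^{-\mu/(2\lambda)}-C\lambda\Big)\ge\frac{\sigma(t)}4\qquad(t\ge1/\lambda),$$
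provided that $\lambda$ is small enough.

For $t\ge1/\lambda$, it follows that $\Gamma y_1\ge\lambda D\ge\lambda w$. Then (15) gives $\partial_th\le-\lambda h+\lambda\sigma y^d$, and so $\sigma'\le-\lambda\sigma/2$. At all times we also have $\partial_tz\le-\lambda z$ and $|g|\le\lambda(h+z+\sigma y^d)$. Therefore
$$\|y_2(t)-y^d\|_p+\|g(t)\|_p+\bar y_1(t)\le Ce^{-\lambda t/2}\|y_2^0-y^d\|_p\qquad(t\ge0).$$
Finally, $\|\mathcal T(t)f-\bar f\|_p\le Ce^{-\mu t}\|f\|_p$ by contractivity and (1). Inserting this in (19) bounds $\|y_1(t)\|_p$, and proves (18) with $\alpha=\lambda/2$. ∎

## VI. Examples

We evaluate the results for the two systems on compact manifolds that are simulated in [5].

**Example VI.1. Nonholonomic system on $SO(3)$.** Let the target be continuous. With two independent invariant vector fields, the third direction is obtained from one bracket, so $Q=4$. With three, $Q=3$. Theorems III.7, III.8 and V.2 give the following comparison.

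| Vector fields | Optimal error with bounded overshoot | Exponential stabilization in $L^2$ |
|---|---|---|
| three | $(\beta t)^{-1}+t^{-3}$ | possible, with unbounded rates |
| two | $(\beta t)^{-1}+t^{-2}$ | impossible |

**Example VI.2. Underactuated system on the sphere.** On $S^2$, take $X_1=(-x_2,x_1,0)$ and $X_2=(x_3,0,-x_1)$. These fields span the tangent plane except on the circle $x_1=0$, where one bracket is needed. Hence $Q=3$. The target of [5] is uniform on six caps, one of which is centered at the point $(0,0,1)$ of this circle.

By Theorems III.8 and III.9, there is an initial state with all agents moving from which the error under (8) is of order exactly $(\beta t)^{-1}+t^{-3}$, for all $\beta,t\ge1$.

## VII. Conclusion

Under Assumption III.2, we have shown that a local feedback law from [5] is optimal, up to a constant, among all control laws with the same bounds on overshoot and stopping rate. The time it needs to guarantee a small error $\varepsilon$ is of order $(\beta\varepsilon)^{-1}+\varepsilon^{-(Q-2)/Q}$. Raising the gain beyond $\varepsilon^{-2/Q}$ therefore changes only the constant. Without the overshoot bound, the limits are an integral test for bounded rates and the threshold $p>Q/2$ for unbounded rates.

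All of these results concern the mean-field model, and Sections III and V do not cover $Q\le2$. It remains open whether the laws of Sections IV and V can dispense with the broadcast scalar $\sigma$, and over what range of times these rates describe a finite swarm.
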